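# Minimum Error Entropy with Vanishing Bandwidth: A Modal Interpretation and Minimax Rates on One or Many Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Wu and Zhou asked whether minimum error entropy (MEE) learning with vanishing bandwidth can be interpreted as modal regression. When the conditional densities have integrable $L^2$ norms, we prove that the Rényi quadratic error entropy has a minimizer. Every minimizer is the unique conditional mode of $Y-E'$, where $E'$ is an independent copy of its own error.

We then determine how fast it can be learned. Assume Sobolev smoothness $\alpha>1$ of the conditional densities, quadratic growth around the minimizer, and source and capacity conditions with exponents $r>1/2$ and $s$. With $N$ observations on $k\le N/2$ machines, a gradient algorithm attains the $L^2$ rate
$$\max\Big\{N^{-\frac r{2r+s}},\ (N^2/k)^{-1/(2+\frac sr+\frac3{2\alpha-1})}\Big\}.$$
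Under a packing condition satisfied by Sobolev kernels, and for sufficiently large noise classes, this rate is minimax optimal for $k=1$. It is optimal for every $k$ if the machines may have different noise laws. For identically distributed data it is a lower bound for every divide and conquer average, and averaging attains it when $k$ is at most a small power of $N$.

**Keywords.** Minimum error entropy, modal regression, distributed learning, U-statistics, minimax rate

## 1 Introduction

In divide and conquer learning, each machine fits its own data and the fits are averaged. For kernel least squares this keeps the optimal rate of [3], provided that there are not too many machines [12, 17, 24].

The MEE principle [7] selects a predictor by minimizing a Parzen estimate of the entropy of its errors. Hu, Wu and Zhou [14] proved that distributed kernel gradient descent for MEE also attains the least square rate, although it discards all pairs of observations held by different machines. Their theorem needs the bandwidth $h$ to tend to infinity. Later work on distributed MEE [11] and distributed robust gradient descent [19] also uses a large scale parameter. In that regime the loss is nearly quadratic and the target is the conditional mean.

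The entropy itself is recovered only as $h\to0$. For this regime, Fan, Hu, Wu and Zhou [8] assumed that a minimizer exists and bounded the excess entropy by $O(N^{-1/6})$. They deduced convergence of the learned function when the noise is independent of the input, and showed that otherwise the minimizer need not be the conditional mean. The paper [14] ends by asking whether the limit $h\to0$ has a modal interpretation, as it does for correntropy [9].

We answer this question for noise that may depend on the input. Our contributions are as follows.

(i) If the conditional densities have integrable $L^2$ norms, the limit exists along subsequences and is a modal regression function. The relevant response is $Y-E'$ rather than $Y$.

(ii) Under smoothness, quadratic growth, source and capacity conditions, we find a learning rate for this function. It is the larger of the least square rate for $N$ observations and a mode estimation rate for the $N^2/k$ pairs that lie within machines. Under a packing condition we prove a matching lower bound, for one machine or for machines with different noise laws.

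(iii) The same lower bound applies to identically distributed data for every divide and conquer average, whatever its base algorithm. Below an explicit smoothness threshold, any unbounded number of machines worsens the rate.

Section 2 states the results. Sections 3 and 4 contain the U-statistic bounds and other lemmas, and Section 5 contains the proofs. Examples and a discussion follow in Sections 6 and 7.

Table 1: Frequently used notation

| Notation | Meaning |
|---|---|
| $p_x$, $q_f$ | density of $Y$ given $X=x$; density of $Y-f(X)$ |
| $\mathsf T_tp$ | the translate $p(\cdot+t)$ |
| $\widetilde f(x,x')$ | $f(x)-f(x')$ |
| $\lVert f\rVert$ | $(\mathbb E\widetilde f(X,X')^2)^{1/2}$, with $X'$ an independent copy of $X$ |
| $\lVert\cdot\rVert_2$, $\lVert\cdot\rVert_K$ | norms of $L^2(\mathbb R)$ and $\mathcal H_K$ |
| $k$, $m$, $N=km$ | number of machines, local and total sample sizes |

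## 2 Main results

Let $\mathcal X$ be a compact metric space. Let $\rho$ be a probability measure on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$ and conditional densities $p_x$. No moment of $Y$ is assumed finite. For measurable $f$, the error density, information potential and Rényi quadratic entropy are
$$q_f=\int\mathsf T_{f(x)}p_x\,d\rho_{\mathcal X}(x),\qquad V(f)=\|q_f\|_2^2,\qquad H_2(f)=-\log V(f).$$
Adding a constant to $f$ does not change $V(f)$. Let $W$ be an even Schwartz function with integral one and put $W_h=h^{-1}W(\cdot/h)$. At bandwidth $h$, MEE maximizes
$$V_h(f)=\mathbb E\,W_h\big(Y-Y'-\widetilde f(X,X')\big)=\langle W_h*q_f,q_f\rangle_2 .$$

**Theorem 2.1.** *Assume $\mathbb E\|p_X\|_2<\infty$.*

*(i) $H_2$ attains its minimum over all measurable functions.*

*(ii) Let $f^*$ be a minimizer, and let $E'$ have the law of $Y-f^*(X)$ and be independent of $(X,Y)$. For almost every $x$, the value $f^*(x)$ is the unique mode of $Y-E'$ given $X=x$.*

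*(iii) Suppose $h_n\to0$ and $V_{h_n}(f_n)\ge\sup V_{h_n}-o(1)$. After adding constants, a subsequence of $f_n$ converges almost everywhere to a minimizer of $H_2$.*

Since $V(f)^{1/2}=\max_{\|w\|_2=1}\mathbb E\,w(Y-f(X))$, zero-bandwidth MEE is correntropy regression with the best window of unit $L^2$ norm. That window is proportional to $q_{f^*}$ and does not shrink. Stationarity conditions for MEE were studied in [6]. The uniqueness in (ii) is analogous to results showing that the cut locus of a Fréchet mean has no mass [15].

We turn to rates. Let $K$ be a Mercer kernel with $\|K_x-K_{x'}\|_K\le1$, so that $\|\widetilde f\|_\infty\le\|f\|_K$. Define
$$L=\mathbb E\,(K_X-K_{X'})\otimes(K_X-K_{X'}).$$
This is the pairwise operator of [14], written on $\mathcal H_K$, and $\|f\|^2=\langle f,Lf\rangle_K$. As in [14], we assume for some $0<s\le1$ and $r>1/2$ that
$$\mathcal N(\lambda)=\operatorname{Tr}\big[L(L+\lambda I)^{-1}\big]\le C_0\lambda^{-s}\quad(\lambda>0),\qquad f^*\in\mathcal F:=\{L^{r-1/2}u:\|u\|_K\le1\}.\tag{1}$$

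Fix $\alpha>1$ and $0<\gamma\le1\le M$. Let $\mathcal P(f^*)$ be the set of measures with marginal $\rho_{\mathcal X}$ such that
$$\|p_x\|_{H^\alpha}^2:=\frac1{2\pi}\int(1+\omega^2)^\alpha|\widehat p_x(\omega)|^2d\omega\le M^2\quad\text{for all }x,\tag{2}$$
$$V(f^*)-V(f^*+g)\ge\gamma\,\mathbb E\min\{\widetilde g(X,X')^2,1\}\quad\text{for all measurable }g.\tag{3}$$
Condition (3) plays the role of the curvature condition in mode estimation. By Lemma 4.3 it holds, with some $\gamma>0$, for independent noise with an $H^1$ density and for a range of skewed heteroskedastic models. No smoothness of $x\mapsto p_x$ is required.

Machine $l$ holds a sample $D_l$ of $m\ge2$ independent observations from some $\rho_l\in\mathcal P(f^*)$, and the $k$ samples are independent. The usual setting is $\rho_1=\dots=\rho_k$. We assume that the window satisfies
$$|1-\widehat W(\omega)|\le C_W|\omega|^{2\alpha-1}.\tag{4}$$
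The Gaussian window qualifies when $\alpha\le3/2$. A window with $\widehat W=1$ near zero qualifies for all $\alpha$.

A *batch* $S$ consists of $m'\ge2$ observations from each of $k'$ machines. Its empirical potential is the distributed U-statistic
$$\widehat V_{S,h}(f)=\frac1{k'm'(m'-1)}\sum_l\sum_{i\ne j}W_h\Big(y_i^{(l)}-y_j^{(l)}-\widetilde f(x_i^{(l)},x_j^{(l)})\Big).$$
Put $T=\lceil\log^2N\rceil$ and $n=\max\{k,m\}\ge\sqrt N$. Choose disjoint subsets of $\{1,\dots,n\}$: two of size $\lfloor n/4\rfloor$, and one of size $\lfloor n/(4(T-t+1)^2)\rfloor$ for each $1\le t\le T$. Read them as sets of machines if $k>m$, and as positions in every local sample otherwise. For large $N$ this gives disjoint batches $S_{-1},S_0,S_1,\dots,S_T$.

Set
$$\beta=\min\{1,2\alpha-2\},\qquad R=\tfrac12\big(\gamma/(2M^2)\big)^{1/\beta},\qquad\eta=\gamma/(36M^4).$$
Let $\lambda_0$ be a small constant, fixed in Section 5.2. Gradients are taken in $\mathcal H_K$.

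**Definition 2.2.** *Given $\lambda,h\in(0,1]$, the preconditioned kernel gradient algorithm for MEE has three steps.*

1. *Let $\widehat L$ be the average of $(K_x-K_{x'})\otimes(K_x-K_{x'})$ over a maximal family of disjoint within-machine pairs of inputs in $S_{-1}$. Write $B_\mu=\widehat L+\mu I$, and let $P_\mu$ be the spectral projection of $\widehat L$ for $[0,\mu)$.*
2. *Let $f_1$ maximize $\widehat V_{S_0,1/\log N}$ over a minimal $\lambda_0^r$-net, in $\|\cdot\|_K$, of the unit ball of the range of $I-P_{\lambda_0}$.*
3. *For $t=1,\dots,T$, set*
$$f_{t+1}=\Pi\Big(f_t+\eta B_\lambda^{-1}\big(\nabla\widehat V_{S_t,h}(f_t)-\lambda P_\lambda f_t\big)\Big),$$
*where $\Pi$ projects onto $\{f:\|f-f_1\|_K\le R\}$ in the norm $\langle f,B_\lambda f\rangle_K^{1/2}$.*

Since $\operatorname{Tr}\widehat L\le1$, the net has at most $(3\lambda_0^{-r})^{1/\lambda_0}$ elements, a number independent of $N$. All iterates lie in the span of the $K_{x_i}$, and $\rho_{\mathcal X}$ need not be known.

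Define
$$\theta=2+\frac sr+\frac3{2\alpha-1},\qquad\varepsilon=\varepsilon_{N,k}=\max\Big\{N^{-\frac r{2r+s}},\ (N^2/k)^{-1/\theta}\Big\}.\tag{5}$$
Below, $C$, $c$ and the meaning of "large $N$" depend only on $r,s,C_0,\alpha,M,\gamma,W$, and in lower bounds also on the constant $c_1$ of condition (P).

**Theorem 2.3.** *Assume (1) and (4), let $\rho_1,\dots,\rho_k\in\mathcal P(f^*)$, and let $N$ be large.*

*(i) For $N^{-1/(2r+s)}\le\lambda\le1$ and $0<h\le1$,*
$$\mathbb E\|f_{T+1}-f^*\|^2\le C\mathcal E,\qquad\mathcal E:=\lambda^{2r}+h^{4\alpha-2}+\lambda^{-s}\Big(\frac1N+\frac k{N^2h^3}\Big).\tag{6}$$
*In particular, $\lambda=\varepsilon^{1/r}$ and $h=\varepsilon^{1/(2\alpha-1)}$ give $\mathbb E\|f_{T+1}-f^*\|^2\le C\varepsilon^2$.*

*(ii) If $k=1$, the bound $C\varepsilon^2$ also holds for the plain empirical MEE rule, which maximizes $\widehat V_{D_1,h}$ with this $h$ over a minimal $\varepsilon$-net of $(\mathcal F,\|\cdot\|)$.*

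The lower bounds need $\mathcal F$ to be as large as (1) permits.

**(P)** There is $c_1>0$ such that, for every $0<\delta\le c_1$, the set $\mathcal F$ contains at least $\exp(c_1\delta^{-s/r})$ functions with $\|f\|_\infty\le\delta$ and mutual distances $\|f-f'\|\ge c_1\delta$.

Section 6 verifies (P) for periodic Sobolev kernels, for all $r>1/2$ and $0<s<1$.

**Theorem 2.4.** *There are $M_0=M_0(\alpha)$ and $\gamma_0>0$ with the following property. If (P) holds, $M\ge M_0$, $\gamma\le\gamma_0$ and $N$ is large, then every estimator $\widehat f$ based on all the data satisfies*
$$\sup_{f^*\in\mathcal F}\ \sup_{\rho_1,\dots,\rho_k\in\mathcal P(f^*)}\mathbb E\|\widehat f-f^*\|^2\ge c\,\varepsilon_{N,k}^2 .$$

**Theorem 2.5.** *Let all machines sample from one measure $\rho$, and let $\bar f=\frac1k\sum_lA(D_l)$ for a base algorithm $A$.*

*(i) Under the assumptions of Theorem 2.4, every $A$, even one that depends on $N$, $k$ and $\rho_{\mathcal X}$, satisfies*
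$$\sup_{f^*\in\mathcal F}\ \sup_{\rho\in\mathcal P(f^*)}\mathbb E\|\bar f-f^*\|^2\ge c\,\varepsilon_{N,k}^2 .$$

*(ii) Under the assumptions of Theorem 2.3, let $A$ be Definition 2.2 run on a single machine, with $\lambda=\varepsilon_{N,k}^{1/r}$ and $h=\varepsilon_{N,k}^{1/(2\alpha-1)}$. If*
$$k\le\lambda^{-\min\{1,\,(2r-1)\beta/(1+\beta)\}},\tag{7}$$
*then $\mathbb E\|\bar f-f^*\|^2\le C\varepsilon_{N,k}^2$.*

The second term of (5) is the statistical side of the modal interpretation. The mode of a density of Hölder smoothness $b\ge2$ is estimated from $n$ observations at the optimal rate $n^{-(b-1)/(2b+1)}$ [21]. Formally setting $s=0$ in the second term gives this rate with $n=N^2/k$ and $b=2\alpha$. These are the order of the number of pairs and the smoothness of the density of $Y-Y'$.

Under the assumptions of Theorems 2.3 and 2.4, the least square rate is attainable if and only if
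$$m\gtrsim N^{\frac{3r}{(2\alpha-1)(2r+s)}}.\tag{8}$$
Whenever (8) holds, (6) shows that the bandwidth $h=m^{-1/3}$ attains it. On one machine, (8) says
$$\alpha\ge\alpha^*:=\frac12+\frac{3r}{2(2r+s)}.$$
Always $\alpha^*<5/4$, and $\alpha^*>1$ exactly when $r>s$. For $1<\alpha\le\alpha^*$ we have $\varepsilon_{N,k}=k^{1/\theta}\varepsilon_{N,1}$, so averaging keeps the single machine rate only for bounded $k$. The discarded pairs, which are harmless at large bandwidth [14], then determine the rate.

## 3 Inequalities for distributed U-statistics

Theorem 3.2 of [14] uses only the second moment and supremum of the kernel. At small bandwidth it would give a variance of order $1/(Nh^3)$. We separate the two Hoeffding components, as is done for average derivatives in [5] and for distributed U-statistics in [23].

Let $c_{x,x'}(t)=\langle\mathsf T_tp_x,p_{x'}\rangle_2$ be the conditional density of $Y-Y'$. By (2),
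$$\|p_x\|_\infty\le M,\qquad\|p_x'\|_2\le M,\qquad\|c_{x,x'}\|_\infty\le M^2 .$$

**Lemma 3.1.** *Let $S$ be a batch with at least $\vartheta N$ observations. For fixed $f,u\in\mathcal H_K$,*
$$\operatorname{Var}\langle\nabla\widehat V_{S,h}(f),u\rangle_K\le C\vartheta^{-2}\Big(\frac1N+\frac k{N^2h^3}\Big)\|u\|^2 .$$

*Proof.* Write $Z=(X,Y)$ and $E=Y-f(X)$, and let $\pi_x=\mathsf T_{f(x)}p_x$. Each machine contributes a U-statistic with the symmetric kernel $\xi=-W_h'(E-E')\widetilde u(X,X')$. Conditioning on the inputs gives
$$\mathbb E\xi^2\le M^2\|W_h'\|_2^2\|u\|^2\le Ch^{-3}\|u\|^2 .$$
Moreover $\mathbb E[\xi\mid Z,X']=-(W_h*\pi_{X'}')(E)\,\widetilde u(X,X')$. By the inequalities of Jensen and Young,
$$\mathbb E\big(\mathbb E[\xi\mid Z]\big)^2\le M\sup_{x'}\|W_h*\pi'_{x'}\|_2^2\,\|u\|^2\le C\|u\|^2 .$$
Hoeffding's formula [13] bounds the variance on one machine by
$$\frac4{m'}\mathbb E\big(\mathbb E[\xi\mid Z]\big)^2+\frac2{m'(m'-1)}\mathbb E\xi^2 .$$
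Divide by $k'$, and use $k'm'\ge\vartheta N$ and $k'm'^2\ge\vartheta^2N^2/k$. □

**Lemma 3.2.** *Let $k=1$, $f\in\mathcal H_K$ and $t\ge1$. With confidence $1-Ce^{-t}$, the difference $\widehat V_{D_1,h}(f)-\widehat V_{D_1,h}(f^*)$ deviates from its mean by at most*
$$C\Big\{\|f-f^*\|\sqrt{\frac tN+\frac t{N^2h^3}}+\frac tN+\frac{t^2}{N^2h}\Big\}.$$

*Proof.* Put $g=f-f^*$ and $E=Y-f^*(X)$. The kernel is now $\xi=W_h(E-E'-\widetilde g)-W_h(E-E')$. Since $\|\mathsf T_av-v\|_2\le|a|\|v'\|_2$, the previous computation gives
$$\mathbb E\xi^2\le Ch^{-3}\|g\|^2,\qquad\mathbb E\big(\mathbb E[\xi\mid Z]\big)^2\le C\|g\|^2 .$$
Boundedness of the densities gives
$$\sup_z\mathbb E|\xi(z,Z')|\le C,\qquad\sup_z\mathbb E\,\xi(z,Z')^2\le C/h,\qquad\|\xi\|_\infty\le C/h .$$
Bernstein's inequality bounds the linear Hoeffding component by $C(\|g\|\sqrt{t/N}+t/N)$.

For a bounded, symmetric, degenerate kernel $\xi_2$, Corollary 3.4 of [10] bounds the normalized U-statistic, with confidence $1-Ce^{-t}$, by a universal multiple of
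$$\frac{\sqrt{t\,\mathbb E\xi_2^2}}N+\frac{t\|\xi_2\|_{L^2\to L^2}}N+\frac{t^{3/2}\sup_z(\mathbb E\,\xi_2(z,Z')^2)^{1/2}}{N^{3/2}}+\frac{t^2\|\xi_2\|_\infty}{N^2}.$$
Passing from $\xi$ to its degenerate component increases each of these norms by at most a factor of four. Schur's test gives $\|\xi\|_{L^2\to L^2}\le C$. The third term is at most a constant times the geometric mean of $t/N$ and $t^2/(N^2h)$. □

## 4 Lemmas

**Lemma 4.1.** *Assume (4) and let $\rho\in\mathcal P(f^*)$. For $f,u\in\mathcal H_K$ and $g=f-f^*$,*
$$V(f^*)-V(f)\le M^2\|g\|^2,\qquad|\langle\nabla V(f),u\rangle_K|\le M^2\|g\|\|u\|,\tag{9}$$
$$|V_h(f)-V(f)|\le Ch^{2\alpha-1},\qquad|\langle\nabla V_h(f)-\nabla V(f),u\rangle_K|\le Ch^{2\alpha-1}\|u\|.\tag{10}$$
*The Hessian $\mathbf H$ of $V$ at $f^*$ satisfies $-M^2L\preceq\mathbf H\preceq-2\gamma L$, and*
$$|\langle\nabla V(f)-\mathbf Hg,u\rangle_K|\le2M^2\|g\|_K^\beta\|g\|\|u\|.\tag{11}$$
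*In particular, $\langle\nabla V(f),g\rangle_K\le-\gamma\|g\|^2$ whenever $\|g\|_K\le2R$.*

*Proof.* Write $c=c_{X,X'}$. Then $V(f)=\mathbb E\,c(\widetilde f)$ and $V_h(f)=\mathbb E\,(W_h*c)(\widetilde f)$. By (2) and the Cauchy–Schwarz inequality,
$$\frac1{2\pi}\int(1+\omega^2)^\alpha|\widehat c(\omega)|\,d\omega\le M^2 .$$
Fourier inversion and (4) now yield
$$|c''|\le M^2,\qquad|c''(t)-c''(t')|\le2M^2|t-t'|^\beta,\qquad\|(W_h*c-c)^{(j)}\|_\infty\le Ch^{2\alpha-1}\quad(j=0,1).$$
We have $\langle\nabla V(f),u\rangle_K=\mathbb E\,c'(\widetilde f)\widetilde u$ and $\langle\mathbf Hg,u\rangle_K=\mathbb E\,c''(\widetilde{f^*})\widetilde g\widetilde u$. Applying (3) to $tg$ and letting $t\to0$ gives $\nabla V(f^*)=0$ and $\mathbf H\preceq-2\gamma L$. The remaining claims follow from Taylor's formula, the Cauchy–Schwarz inequality and $2M^2(2R)^\beta=\gamma$. □

These estimates and (3) remain true when $V$ is averaged over the machines of a batch. We use the same letter for such averages.

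The next lemma follows the operator approach of [12].

**Lemma 4.2.** *Assume (1). Let $0<\mu\le1$ satisfy*
$$N\mu^{\max\{1+s,\,2r-1\}}\ge\log^2N.\tag{12}$$
*With confidence $1-C/N$,*
$$\tfrac45(L+\mu I)\preceq B_\mu\preceq4(L+\mu P_\mu),\qquad\|P_\mu f^*\|_K\le C\mu^{r-1/2}.\tag{13}$$

*Proof.* Consider $n'$ independent centered vectors in a Hilbert space, bounded by $b$ and with second moments at most $v$. By [20], their average has norm above $t$ with probability at most $2\exp\{-n't^2/(2v+2bt/3)\}$.

The operator $\widehat L$ averages at least $cN$ independent terms. Apply the inequality in the Hilbert–Schmidt norm, first with $(b,v)=(2\mu^{-1/2},\mathcal N(\mu))$ and then with $(b,v)=(2,1)$. By (12), with confidence $1-4e^{-c\log^2N}$,
$$\|(L+\mu I)^{-1/2}(\widehat L-L)\|_{HS}\le\sqrt\mu/5,\qquad\|\widehat L-L\|_{HS}\le\mu^\nu,\qquad\nu:=r-\tfrac12 .$$
The first bound implies $\frac45(L+\mu I)\preceq B_\mu\preceq\frac65(L+\mu I)$ and $\|B_\mu^{-1}(L+\mu I)\|_{op}\le\frac54$. Since $\widehat L+\mu P_\mu\succeq B_\mu/2$,
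$$L+\mu P_\mu\succeq\tfrac56(\widehat L+\mu P_\mu)-\tfrac16\mu I\succeq\tfrac14B_\mu .$$

If $\nu\le1$, Cordes' inequality $\|A^\nu A'^\nu\|_{op}\le\|AA'\|_{op}^\nu$ for positive operators gives $\|P_\mu L^\nu\|_{op}\le\frac54(2\mu)^\nu$. If $\nu>1$, then $\|L^\nu-\widehat L^\nu\|_{HS}\le\nu\|L-\widehat L\|_{HS}$, and so $\|P_\mu L^\nu\|_{op}\le(1+\nu)\mu^\nu$. □

**Lemma 4.3.** *For each density $p_0\in H^1$ there are $\gamma_0,\tau>0$ with the following property. Suppose that the conditional densities $\pi_x$ of $Y-f(X)$ satisfy*
$$\|\pi_x-p_0\|_{H^1}\le\tau\quad\text{and}\quad\langle\pi_x',q_f\rangle_2=0\qquad\text{for all }x.$$
*Then (3) holds with $f^*=f$ and $\gamma=\gamma_0$.*

*Proof.* Let $c_0(t)=\langle\mathsf T_tp_0,p_0\rangle_2$. The function $c_0(0)-c_0(t)=\frac12\|\mathsf T_tp_0-p_0\|_2^2$ is continuous and positive for $t\neq0$. It is asymptotic to $t^2\|p_0'\|_2^2/2$ at zero and has a positive limit at infinity. Hence it is at least $2\gamma_0\min\{t^2,1\}$ for some $\gamma_0>0$.

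Put $d_{x,x'}(t)=\langle\mathsf T_t\pi_x,\pi_{x'}\rangle_2-c_0(t)$. For $\tau\le1$, this function and its first two derivatives are bounded by $C\tau$, where in this proof $C$ depends only on $p_0$. The quantity $d'_{x,x'}(0)=\langle\pi_x',\pi_{x'}\rangle_2$ is antisymmetric and has mean zero in $x'$. It therefore also has mean zero in $x$.

Given $g$, we may assume that $g(X)$ has median zero. Let $u$ be its truncation to $[-1,1]$. Then $\mathbb E\,d'(0)\widetilde u=0$, so
$$V(f+g)-V(f)=\mathbb E[c_0(\widetilde g)-c_0(0)]+\mathbb E[d(\widetilde g)-d(0)-d'(0)\widetilde u].$$
If $|g(X)|\le1$ and $|g(X')|\le1$, the last bracket is at most $C\tau\min\{\widetilde g^2,1\}$. Otherwise it is at most $C\tau$. Because the median is zero, the second case has probability at most $2\mathbb P(|g(X)|>1)\le4\mathbb P(|\widetilde g|>1)$. Thus the last expectation is at most $C\tau\,\mathbb E\min\{\widetilde g^2,1\}$, and it suffices to take $C\tau\le\gamma_0$. □

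## 5 Proof

### 5.1 The limit of vanishing bandwidth

*Proof of Theorem 2.1.* We use concentration compactness in the sense of Lions [18]. Let $V^*=\sup V\in(0,\infty)$. For measurable $A\subset\mathcal X$, put $q_{f,A}=\int_A\mathsf T_{f(x)}p_x\,d\rho_{\mathcal X}$. These functions are nonnegative, have integral at most one, and are bounded in $L^2$. They also satisfy
$$\|\mathsf T_tq_{f,A}-q_{f,A}\|_2\le\mathbb E\|\mathsf T_tp_X-p_X\|_2\to0\qquad(t\to0).\tag{14}$$
Consequently $\sup_f|V_h(f)-V(f)|\to0$, and any sequence as in (iii) satisfies $V(f_n)\to V^*$. Fix an arbitrary sequence with this last property.

*Step 1. If $a_n$ has the form $q_{f,A}$ and $\|a_n\|_2\ge\delta>0$, then a subsequence of translates of $a_n$ has a nonzero weak limit.*

By (14), a sufficiently narrow uniform density $\chi$ satisfies $\|\chi*a_n-a_n\|_2\le\delta/2$ for all $n$. Hence $\|\chi*a_n\|_\infty\ge\|\chi*a_n\|_2^2\ge\delta^2/4$. Translate so that $(\chi*a_n)(0)\ge\delta^2/8$, and take a weak limit.

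*Step 2. After adding constants and passing to a subsequence, $q_{f_n}$ converges in $L^2$.*

By Step 1 we may assume $q_{f_n}\rightharpoonup q\ne0$. We may also assume that $\rho_{\mathcal X}(|f_n|\le\ell)$ converges for every integer $\ell$. Choose $\ell_n\to\infty$ so slowly that
$$\lim_{\ell\to\infty}\limsup_n\rho_{\mathcal X}(\ell<|f_n|\le\ell_n)=0 .$$
Let $A_n=\{|f_n|\le\ell_n\}$, $a_n=q_{f_n,A_n}$ and $b_n=q_{f_n}-a_n$. Then
$$\|a_n\mathbf 1_{|\cdot|>2\ell}\|_2\le\mathbb E\|p_X\mathbf 1_{|\cdot|>\ell}\|_2+\mathbb E\big[\|p_X\|_2;\ \ell<|f_n(X)|\le\ell_n\big].$$
With (14) and the Kolmogorov–Riesz theorem, this shows that $\{a_n\}$ is relatively compact in $L^2$. Dominated convergence gives $b_n\rightharpoonup0$. Hence $a_n\to q$ and $V^*=\|q\|_2^2+\lim\|b_n\|_2^2$.

Suppose the last limit is positive. By Step 1, adding constants to $f_n$ outside $A_n$ replaces a subsequence of $b_n$ by translates $b_n^\circ\rightharpoonup b\ne0$. Both $q$ and $b$ are nonnegative, so a further translation makes $\langle q,b\rangle_2>0$. The modified functions have potential $\|a_n+b_n^\circ\|_2^2\to V^*+2\langle q,b\rangle_2$, which is impossible. Thus $q_{f_n}\to q$ and $\|q\|_2^2=V^*$.

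*Step 3. Identification of the limit.*

The function $\psi_x(t)=\langle q,\mathsf T_tp_x\rangle_2$ is continuous, nonnegative, not identically zero, and vanishes at infinity. Let $f^-(x)$ and $f^+(x)$ be its smallest and largest maximizers, which are measurable in $x$. Then
$$\langle q,q_{f^\pm}\rangle_2\ge\lim_n\langle q,q_{f_n}\rangle_2=\|q\|_2^2\ge\|q_{f^\pm}\|_2^2 .$$
This forces $q_{f^+}=q_{f^-}=q$, which proves (i).

The variables $Y-f^+(X)\le Y-f^-(X)$ have the same law, so they agree almost surely. Hence $\psi_x$ has a unique maximizer $f(x)$ for almost every $x$. Moreover,
$$\mathbb E\big[\psi_X(f(X))-\psi_X(f_n(X))\big]=\langle q,q-q_{f_n}\rangle_2\to0 .$$
The integrand is nonnegative, so it tends to zero almost everywhere along a subsequence. Uniqueness of the maximizer then gives $f_n\to f$ almost everywhere, proving (iii).

For (ii), apply Step 3 to the constant sequence $f_n=f^*$. In that case $\psi_x$ is the conditional density of $Y-E'$. □

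### 5.2 Error bound for the gradient algorithm

*Proof of Theorem 2.3(i).* Until the last paragraph we assume only that $\lambda$ satisfies (12).

*Initialization.* Suppose (13) holds at $\mu=\lambda_0$, and condition on $S_{-1}$. Then
$$\|P_{\lambda_0}f^*\|^2\le\tfrac52\lambda_0\|P_{\lambda_0}f^*\|_K^2\le C\lambda_0^{2r}.$$
So some point $f$ of the net satisfies $\|f-f^*\|\le C\lambda_0^r$.

At each point of the net, $\widehat V_{S_0,1/\log N}$ has variance at most $C\log^2N/N$, because its kernel is bounded by $C\log N$. Its bias tends to zero by (10). By Chebyshev's inequality, it is within $\lambda_0^{2r}$ of $V$ on the whole net, except with probability $O(\log^2N/N)$ for fixed $\lambda_0$.

In that case (9) gives $V(f^*)-V(f_1)\le C\lambda_0^{2r}$. Since $\|f_1-f^*\|_K\le2$, condition (3) gives $\|f_1-f^*\|^2\le C\lambda_0^{2r}$. By (13) and $P_{\lambda_0}f_1=0$,
$$\lambda_0\|f_1-f^*\|_K^2\le4\|f_1-f^*\|^2+4\lambda_0\|P_{\lambda_0}f^*\|_K^2\le C\lambda_0^{2r}.$$
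This $C$ does not depend on $\lambda_0$. As $r>1/2$, we can fix $\lambda_0$ so that $\|f_1-f^*\|_K\le R/2$.

Let $\Omega$ be the event that this bound holds and that (13) holds at $\mu=\lambda$. It depends only on $S_{-1}$ and $S_0$, and $\mathbb P(\Omega^c)\le C\log^2N/N$. We work on $\Omega$ and write $\mathbb E'$ for expectation given these two batches.

*One iteration.* Write $B=B_\lambda$, $P=P_\lambda$, $\|g\|_B^2=\langle g,Bg\rangle_K$ and $\|v\|_*^2=\langle v,B^{-1}v\rangle_K$. Let $g_t=f_t-f^*$, so that $\|g_t\|_K\le2R$. Before projection, the new error is
$$z_{t+1}=g_t+\eta B^{-1}(a_t+b_t+\zeta_t),\tag{15}$$
where
$$a_t=\nabla V(f_t)-\lambda Pg_t,\qquad b_t=\nabla V_h(f_t)-\nabla V(f_t)-\lambda Pf^*,\qquad\zeta_t=\nabla\widehat V_{S_t,h}(f_t)-\nabla V_h(f_t).$$
The ball onto which we project contains $f^*$, so $\|g_{t+1}\|_B\le\|z_{t+1}\|_B$. Lemma 4.1 and (13) give
$$\langle a_t,g_t\rangle_K\le-\tfrac\gamma4\|g_t\|_B^2,\qquad\|a_t\|_*\le3M^2\|g_t\|_B,\qquad\|b_t\|_*\le C(h^{2\alpha-1}+\lambda^r).\tag{16}$$
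With $\kappa=\eta\gamma/8$, it follows that
$$\|g_t+\eta B^{-1}a_t\|_B^2\le\big(1-\tfrac{\eta\gamma}2+9\eta^2M^4\big)\|g_t\|_B^2=(1-2\kappa)\|g_t\|_B^2.\tag{17}$$

Given the earlier batches, $\zeta_t$ is centered. The batch $S_t$ has at least $N/(8(T-t+1)^2)$ observations. Apply Lemma 3.1 to $u=B^{-1/2}e_i$ for an orthonormal basis $(e_i)$, and sum over $i$. Since $\operatorname{Tr}(B^{-1}L)\le\frac54\mathcal N(\lambda)$, we get $\mathbb E'\|\zeta_t\|_*^2\le C(T-t+1)^4\mathcal E$.

Using $(x+y)^2\le(1+\kappa)x^2+(1+\kappa^{-1})y^2$, we obtain
$$\mathbb E'\|z_{t+1}\|_B^2\le(1-\kappa)\mathbb E'\|g_t\|_B^2+C(T-t+1)^4\mathcal E .$$
Put $z_1=g_1$ and note that $\|g_1\|_B\le1$. Since $\sum_i(1-\kappa)^i(1+i)^4<\infty$, iteration yields
$$\mathbb E'\|g_t\|_B^2\le\mathbb E'\|z_t\|_B^2\le(1-\kappa)^{t-1}+C(T-t+2)^4\mathcal E,\qquad1\le t\le T+1.\tag{18}$$

*Conclusion.* If $\lambda\ge N^{-1/(2r+s)}$, then (12) holds for large $N$, and both $(1-\kappa)^T$ and $\mathbb P(\Omega^c)$ are at most $C\lambda^{2r}$. On $\Omega$ we have $\|g_{T+1}\|^2\le\frac54\|g_{T+1}\|_B^2$, and always $\|g_{T+1}\|\le3$. So (18) proves (6). For the stated choice of $\lambda$ and $h$, (5) gives $\mathcal E\le4\varepsilon^2$. □

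### 5.3 Error bound for empirical entropy minimization

*Proof of Theorem 2.3(ii).* The ordered eigenvalues $\mu_i$ of $L$ satisfy $i/2\le\mathcal N(\mu_i)\le C_0\mu_i^{-s}$. Thus $(\mathcal F,\|\cdot\|)$ is an ellipsoid with semi-axes at most $Ci^{-r/s}$. Its minimal $\varepsilon$-net $\mathcal G$ therefore satisfies $\log|\mathcal G|\le C\varepsilon^{-s/r}$ [4].

For $v\ge1$, apply Lemma 3.2 with $t=v+\log|\mathcal G|$ to every $f\in\mathcal G$. Use (5), the inequality $h\ge\varepsilon$, and the gradient bound in (10). With confidence $1-Ce^{-v}$, all $f\in\mathcal G$ satisfy
$$\big|\widehat V_{D_1,h}(f)-\widehat V_{D_1,h}(f^*)-V(f)+V(f^*)\big|\le Cv\varepsilon\|f-f^*\|+Cv^2\varepsilon^2 .$$
Compare the maximizer $\widehat f$ with the point of $\mathcal G$ nearest to $f^*$. By (3) and (9),
$$\tfrac\gamma4\|\widehat f-f^*\|^2\le Cv\varepsilon\|\widehat f-f^*\|+Cv^2\varepsilon^2 .$$
Hence $\|\widehat f-f^*\|\le Cv\varepsilon$, and integration over $v$ completes the proof. □

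### 5.4 The lower bound

*Proof of Theorem 2.4.* We use Fano's inequality [22] in the following form. Attach a law $Q_f$ of the data to each function $f$ of the packing in (P). If $\delta$ is small and some law $Q^0$ satisfies
$$\max_f\mathrm{KL}(Q_f\|Q^0)\le\tfrac{c_1}4\delta^{-s/r},\tag{19}$$
then $\max_f\mathbb E_{Q_f}\|\widehat f-f\|^2\ge c_1^2\delta^2/8$. Each $Q_f$ may be a mixture of admissible laws with target $f$.

Fix a density $p_0\propto e^{-v}$, where $v$ is smooth, vanishes on $[-1,2]$, and equals $y^2$ for large $|y|$. Let $\gamma_0$ and $c_0$ be as in Lemma 4.3 and its proof. Put $\rho^0=\rho_{\mathcal X}\otimes p_0$ and $Q^0=(\rho^0)^{\otimes N}$.

*The least square term.* Take $p_x=p_0(\cdot-f(x))$ on every machine. By Lemma 4.3 this measure lies in $\mathcal P(f)$ when $M\ge\|p_0\|_{H^\alpha}$. Since $v''$ is bounded and $\int v'p_0=0$, we have $\mathrm{KL}(Q_f\|Q^0)\le CN\delta^2$. So (19) holds with $\delta=cN^{-r/(2r+s)}$.

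*The modal term.* We now keep the bulk $p_0$ in place and move the entropy minimizer by adding a faint ripple. Ripples with random signs are the classical tool for quadratic functionals [1, 2]. Here their position depends on $x$ in such a way that the prescribed $f$ is exactly optimal.

Let $J$ be a large integer and set $\delta=J^{1-2\alpha}$. Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$ and $\|\phi'\|_2=1$. For $\sigma\in\{-1,1\}^J$ define
$$U(e)=J^{-\alpha}\sum_{j=0}^{J-1}\sigma_j\phi(Je-j),\qquad b(x)=J^{2\alpha-2}\,\mathbb E\,c_0'\big(f(x)-f(X')\big).$$
Then $\|U'\|_2^2=J^{2-2\alpha}$. Also $\|U\|_{H^a}\le C_aJ^{a-\alpha}$ for $a\ge0$, directly for integers and by interpolation otherwise. Since $c_0'$ is odd and Lipschitz, $\mathbb E\,b(X)=0$ and $|b|\le C\delta J^{2\alpha-2}=C/J$.

Define $\rho_{f,\sigma}$ by
$$p_x(y)=p_0(y)+w_x(y-f(x)),\qquad w_x=U+b(x)U'.$$
The function $w_x$ is supported in $[0,1]$, has integral zero, and satisfies
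$$\|w_x\|_\infty\le CJ^{-\alpha},\qquad\|w_x\|_{H^1}\le CJ^{1-\alpha},\qquad\|w_x\|_{H^\alpha}\le C,$$
with constants depending only on $\alpha$. For large $J$, each $p_x$ is therefore a density, and (2) holds once $M\ge M_0(\alpha)$.

The conditional error densities are $\pi_x=\mathsf T_{f(x)}p_0+w_x$, and $q_f=\mathbb E\,\mathsf T_{f(X')}p_0+U$. These translates of $p_0$ are constant on $[0,1]$, so the cross terms between bulk and ripple vanish in the following computation:
$$\langle\pi_x',q_f\rangle_2=\mathbb E\,c_0'\big(f(x)-f(X')\big)+\langle U'+b(x)U'',U\rangle_2=\mathbb E\,c_0'\big(f(x)-f(X')\big)-b(x)\|U'\|_2^2=0 .$$
Moreover $\|\pi_x-p_0\|_{H^1}\le C(\delta+J^{1-\alpha})\to0$. By Lemma 4.3, $\rho_{f,\sigma}\in\mathcal P(f)$ for every $\sigma$.

The likelihood ratio of $\rho_{f,\sigma}$ with respect to $\rho^0$ has the form $1+\sum_j\sigma_j\xi_j(x,y)$. The $\xi_j$ have disjoint supports. Under $\rho^0$ they are centered, with second moments $v_j\le CJ^{-2\alpha-1}$.

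Let $\bar\rho_f$ be the average of $\rho_{f,\sigma}^{\otimes m}$ over uniform signs. With $\sigma'$ an independent copy of $\sigma$, Jensen's inequality gives
$$\mathrm{KL}\big(\bar\rho_f\|(\rho^0)^{\otimes m}\big)\le\log\mathbb E_{\sigma,\sigma'}\Big(1+\sum_j\sigma_j\sigma_j'v_j\Big)^m\le\sum_j\log\cosh(mv_j)\le Cm^2J^{-4\alpha-1}.$$
Draw the signs independently on each machine, so that $Q_f=\bar\rho_f^{\otimes k}$. Then
$$\mathrm{KL}(Q_f\|Q^0)\le C\,\frac{N^2}k\,\delta^{2+3/(2\alpha-1)}.$$
We can thus choose $J$ so that (19) holds and $\delta\asymp(N^2/k)^{-1/\theta}$. This $J$ tends to infinity because $N^2/k\ge N$. The two constructions together prove the theorem. □

### 5.5 The divide and conquer approach

*Proof of Theorem 2.5.* (i) Let $\mathcal R$ be the supremum in the statement, which we may assume finite. Run the same average on machines with laws $\rho_1,\dots,\rho_k\in\mathcal P(f^*)$. Let $b_l$ and $v_l$ be the bias and variance of $A(D_l)$. By independence and convexity,
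$$\mathbb E\|\bar f-f^*\|^2=\Big\|\frac1k\sum_lb_l\Big\|^2+\frac1{k^2}\sum_lv_l\le\frac1k\sum_l\Big(\|b_l\|^2+\frac{v_l}k\Big).$$
The $l$th summand is the risk when every machine samples from $\rho_l$, so it is at most $\mathcal R$. Theorem 2.4 now gives $\mathcal R\ge c\varepsilon^2$.

(ii) We have $N^{-1/(2r+s)}\le\lambda\le N^{-c}$, and the exponent in (7) is at most $\min\{1,r-\frac12\}$ in absolute value. Therefore
$$m\ge\sqrt N,\qquad m\lambda^{1+s}\ge\lambda^{-(r-1/2)},\qquad m\lambda^{2r-1}\ge\lambda^{-s}.$$
So (12) holds with $m$ in place of $N$, and (18) applies on each machine with $T=\lceil\log^2m\rceil$ and $\mathcal E\le4k\varepsilon^2$. Also $\mathbb P(\Omega^c)\le C\log^2m/m$, which is at most $C\min\{\varepsilon,k\varepsilon^2\}$. Each local output thus has variance at most $Ck\varepsilon^2$. It remains to bound its bias by $C\varepsilon$.

On $\Omega$, (11) and $\|g\|_K\le\lambda^{-1/2}\|g\|_B$ give
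$$\|a_t-(\mathbf H-\lambda P)g_t\|_*\le C\lambda^{-\beta/2}\|g_t\|_B^{1+\beta}.$$
The projection moves the iterate only if $\|z_{t+1}\|_K>R/2$, and then by at most $\|z_{t+1}\|_B$. Hence
$$\|g_{t+1}-z_{t+1}\|_B\le C\lambda^{-\beta/2}\|z_{t+1}\|_B^{1+\beta}.$$
The computation in (17) also shows that the linear map $I+\eta B^{-1}(\mathbf H-\lambda P)$ has $B$-norm at most $1-\kappa$. Taking expectations in (15) and using (16), we get
$$\|\mathbb E'g_{t+1}\|_B\le(1-\kappa)\|\mathbb E'g_t\|_B+C\varepsilon+C\lambda^{-\beta/2}\big(\mathbb E'\|z_t\|_B^2+\mathbb E'\|z_{t+1}\|_B^2\big)^{\frac{1+\beta}2}.$$
Insert (18) and iterate:
$$\|\mathbb E'g_{T+1}\|_B\le C\varepsilon+C\lambda^{-\beta/2}(k\varepsilon^2)^{\frac{1+\beta}2}+CT\lambda^{-1/2}(1-\kappa)^{T/2}.$$
The last term decays faster than every power of $N$. The middle term equals $C\varepsilon\,k^{(1+\beta)/2}\lambda^{\beta(r-1/2)}$, which is at most $C\varepsilon$ by (7). The event $\Omega^c$ adds at most $3\mathbb P(\Omega^c)\le C\varepsilon$ to the bias. □

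## 6 Examples

*The target differs from the mean and the mode.* Let $X$ be uniform on $\{0,1\}$. Given $X=0$ or $X=1$, let $Y$ have a Gamma law with unit scale and shape $2$ or $3$, respectively. The two conditional means differ by $1$, and so do the two conditional modes.

Here $V(f)$ is a constant plus $\frac12c_{1,0}(f(1)-f(0))$. The density $c_{1,0}$ is log-concave, and
$$c_{1,0}(t)=\tfrac1{16}e^{-t}(3+4t+2t^2),\qquad t\ge0 .$$
Thus $f^*(1)-f^*(0)=1/\sqrt2$. This maximum is nondegenerate, so (3) holds. Condition (2) holds for every $\alpha<3/2$.

*Sobolev kernels.* Let $X$ be uniform on $\mathbb R/\mathbb Z$ and $0<s<1$. Take $K(x,x')=c\sum_{j\ge1}j^{-1/s}\cos2\pi j(x-x')$. Then $\mathcal N(\lambda)\le C\lambda^{-s}$, and $\mathcal F$ is a ball of mean zero functions in $H^{r/s}$.

With $d=\lfloor\delta^{-s/r}\rfloor$ and a small $c'>0$, this ball contains all functions $c'\delta\sum_{i<d}\pm\phi(dx-i)$. The Varshamov–Gilbert lemma [22] provides $2^{d/8}$ sign vectors at mutual Hamming distance at least $d/8$, which proves (P).

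For $r=1$ and $s=1/2$, the least square rate is $N^{-2/5}$ and $\alpha^*=11/10$. If $\alpha=3/2$, the minimax rate is $\max\{N^{-2/5},(k/N^2)^{1/4}\}$. It starts to deteriorate at $k\asymp N^{2/5}$ and reaches $N^{-1/4}$ with two observations per machine.

## 7 Conclusions and Discussions

MEE with vanishing bandwidth is modal regression for the response smoothed by the optimal error law. Because this smoothing has a fixed scale, the target can be learned at the least square rate under (1)–(4) once there are enough pairs, as quantified by (8). With fewer pairs, a mode estimation rate takes over.

The results also bear on the question in [14] about the benefit of communication. For identically distributed data, the gradient over all pairs of a batch is a multiple of $\sum_i\widehat q\,'(y_i-f(x_i))K_{x_i}$, where $\widehat q$ is the pooled Parzen estimate of the error density. Machines that exchange their local Parzen estimates can therefore run the single machine algorithm and attain $\varepsilon_{N,1}$. By Theorem 2.5, averaging their fitted functions cannot do better than $\varepsilon_{N,k}$.

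Some questions remain. We have not treated $\alpha\le1$, where the potential need not have a uniformly continuous second derivative. We do not know the best rate of averaging beyond the range (7). Our parameters depend on $r,s,\alpha,M,\gamma$, and the initial net, although of constant size, may be large. Finally, the gradient algorithm uses fresh batches and a preconditioner in the spirit of [16]. Whether the unmodified iteration of [14] attains the same rate from a good starting point is open.
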